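# Nearly Dimension-Free Uncertainty Quantification for Adaptive Safety-Critical Control under Masked Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a recursive estimator for linear regression whose confidence intervals remain valid in closed loop and are, up to logarithmic factors, as narrow as in open loop. Standard closed-loop intervals for recursive least squares (RLS) are inflated by the square root of the information gain $\gamma$, which typically grows with the number of parameters. We reduce this dependence to $(\log\gamma)^{3/2}$, for an upper bound on $\gamma$ fixed in advance and without excitation conditions. The intervals cover the directions that are submitted, adaptively, to the estimator. The noise must be Gaussian with known variance. The rest of the loop may see the measurements only after the estimator has added a private dither of fixed relative amplitude. Lower bounds show that neither the dither nor knowledge of the variance can be dropped. The estimator is a short cascade of RLS filters, each of which has its initial estimate revised when it disagrees with the next. We apply it to discrete-time control barrier functions under sensor noise or matched process noise, obtaining a total squared parametric safety margin that is nearly linear, rather than quadratic, in $\gamma$.

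## I. Introduction

An autonomous system that learns its dynamics during operation must decide how far to trust what it has learned. When safety is enforced by a control barrier function (CBF) [2], [3], this decision takes the form of a margin: the barrier condition is tightened by a bound on the estimation error. Too small a margin voids the guarantee, and too large a margin excludes useful inputs.

Cohen, Mann, Leahy, and Belta [1] showed that such a margin can be read off the recursive least squares (RLS) algorithm. They used the affine dependence of the RLS estimate on its initial condition to enclose the true parameters in a zonotope under bounded disturbances. They named stochastic disturbances as a direction for further work.

With stochastic disturbances, the difficulty is feedback. Noise moves the estimate, the estimate moves the system, and the system determines both the next regressor and the direction in which the margin is needed. The standard remedy is the self-normalized bound [4], [5]. It inflates the interval by roughly $\sqrt{\gamma}$, where the information gain $\gamma$ is typically of order $p\log t$ for $p$ parameters and can be a power of $t$ for kernel models. Bounds of this kind underlie much of safe learning [6] and remain in current use [7]. They are conservative enough that implementations often substitute a constant and lose the guarantee [8].

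Vakili, Scarlett, and Javidi [9] asked whether the factor $\sqrt\gamma$ is needed for individual predictions. Lattimore [10] showed, in a continuous-time model, that the bound cannot be improved in general when regressors may depend on all past measurements. Minimax lower bounds appear in [11]. The sample-splitting schemes of [12], [13] avoid the factor, but they dictate which data are collected, from candidates that do not react to earlier decisions. A safety filter has no such control over its regressors. Debiasing methods [11], [14] instead give asymptotic intervals under conditions on the design.

In this paper, we show that the dependence on $\gamma$ can be reduced exponentially by withholding a little information from the loop. For Gaussian noise of known variance, it suffices that the loop see only dithered measurements. It may otherwise react to the estimates in any way. We first split each measurement into independent copies that drive a cascade of RLS filters, and use the affine property emphasized in [1] to correct a filter by changing its initial estimate (Sec. III). We then prove that the weighted number of corrections falls by a factor of ten from each filter to the next. With high probability the last filter therefore never influences the loop, and its open-loop accuracy passes to the first filter in every queried direction (Sec. IV). We show that the dither and the known variance are both necessary (Sec. V), and apply the result to safety filters (Sec. VI).

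Several ingredients come from earlier work. Splitting a Gaussian observation by adding and subtracting noise is known as data fission [15], [16]. Checking answers against a holdout, and bounding the resulting leakage by a description length, is due to [17], [18]. Updating a public hypothesis only on its mistakes follows [19]. With a single holdout, these methods give errors that grow polynomially in the number of failed checks. To our knowledge, the cascade, the geometric decay of its corrections, and the resulting closed-loop bound are new.

## II. Preliminaries and Problem Formulation

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|a\|_A=\sqrt{a^\top Aa}$, and $e_i$ for the standard basis vectors. Logarithms are natural unless a base is shown.

Consider a fixed, unknown parameter $\theta\in\mathbb R^p$ and measurements
$$y_t=\phi_t^\top\theta+w_t,\qquad t=1,2,\dots,\tag{1}$$
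where the $w_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is known. We are given an initial estimate $\hat\theta_0$, a positive definite matrix $P$, and a bound $\|\theta-\hat\theta_0\|_P\le B$. Define the gain matrix and the *information gain* by
$$\Gamma_t=\Big(P+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top\Big)^{-1},\qquad 
\gamma_t=\sum_{\tau\le t}\log\big(1+\|\phi_\tau\|_{\Gamma_{\tau-1}}^2\big)=\log\det(P^{-1}\Gamma_t^{-1}).\tag{2}$$
The RLS estimate $\Gamma_t(P\hat\theta_0+\sum_{\tau\le t}\phi_\tau y_\tau)$ is generated by the update
$$\hat\theta\leftarrow\hat\theta+\Gamma_t\phi_t(y_t-\phi_t^\top\hat\theta).\tag{3}$$
Our upper bounds do not require $p$ to be finite. Their proofs apply to any separable Hilbert space on which $P$ is bounded and boundedly invertible, and hence to kernel models.

The estimator interacts with an *environment*, which comprises the plant, the controller, and any operator. Round $t$ has three steps.

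1. The environment submits a *query* $a_t\in\mathbb R^p$, and the estimator publishes an estimate $\hat\theta_t$.
2. The environment announces $\phi_t$. The estimator chooses a *dither* $z_t\in\mathbb R$ and receives $y_t$.
3. The environment receives the *masked measurement* $y_t+z_t$.

The query or the measurement may be skipped, which we encode as $a_t=0$ or $\phi_t=0$. A skipped measurement reveals nothing to either party.

**Definition 1.** An *environment* is a family of measurable maps that produce each $a_t$ and $\phi_t$ from a random seed and the estimates and masked measurements received so far. The seed is independent of the noise and of the estimator's randomness. The maps are unknown to the estimator and may be designed with knowledge of $\theta$. An environment is *blind* if it ignores the masked measurements.

Our objective is to guarantee, with high probability and for every environment, that
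$$|a_t^\top(\hat\theta_t-\theta)|\le\beta_t\,\|a_t\|_{\Gamma_{t-1}}\tag{4}$$
with a small multiplier $\beta_t$. If all queries and regressors are fixed in advance, a Gaussian tail bound shows that RLS satisfies (4) for all $t$, with probability at least $1-\delta$, for
$$\beta_t=B+\sigma\sqrt{2\log(2t(t+1)/\delta)}.$$

In closed loop one uses the following inequality ([4, Thm. 1]; see [5] for Hilbert spaces). If each $\chi_t$ is $\mathcal N(0,\varsigma^2)$ conditionally on $\phi_t$ and the past, then with probability at least $1-\delta$,
$$\Big\|\sum_{\tau\le t}\phi_\tau\chi_\tau\Big\|_{\Gamma_t}\le\varsigma\sqrt{\gamma_t+2\log(1/\delta)}\qquad\forall t.\tag{5}$$
This gives RLS the multiplier $B+\sigma\sqrt{\gamma_{t-1}+2\log(1/\delta)}$.

**Example 1.** Let $\theta=\hat\theta_0=0$, $P=I$, and $\phi_t=e_t$ for $t\le p$, so that $\gamma_p=p\log 2$. RLS then publishes $\hat\theta=w/2$, where $w=(w_1,\dots,w_p)$. If the environment next submits $a=\hat\theta$, then
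$$|a^\top(\hat\theta-\theta)|/\|a\|_{\Gamma_p}=\|w\|/\sqrt2\approx\sigma\sqrt{p/2}.$$
This environment is blind. Hiding the measurements therefore does not by itself remove the factor $\sqrt\gamma$, because the estimate also reveals the noise.

## III. Cascaded Recursive Least Squares Regression

In this section, we define the estimator and establish its algebraic properties. Fix an integer $L\ge2$, a confidence level $\delta\in(0,\tfrac14]$, and a relative dither amplitude $\nu\in(0,\infty]$. Set
$$s^2=L\sigma^2(1+\nu^{-2}),\qquad \Lambda_t=\log\frac{12Lt(t+1)}{\delta},\qquad \eta_t=8s\sqrt{\Lambda_t}.\tag{6}$$
Note that $\Lambda_t\ge\Lambda_1>5$ and $\sum_t e^{-\Lambda_t}=\delta/(12L)$.

In each round the estimator draws, independently, $z_t\sim\mathcal N(0,\nu^2\sigma^2)$ and $\omega_t^1,\dots,\omega_t^L\sim\mathcal N(0,s^2)$. It forms $L$ copies of the measurement:
$$y_t^j=y_t-\nu^{-2}z_t+\omega_t^j-\frac1L\sum_{i=1}^L\omega_t^i.\tag{7}$$
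Let $\xi_t^j=y_t^j-\phi_t^\top\theta$ be the noise in copy $j$, and let $o_t=w_t+z_t$ be the noise in the masked measurement. The value $\nu=\infty$ is reserved for blind environments. In that case no dither is used, and we set $z_t=o_t=0$.

**Lemma 1.** *The variables $o_t$ and $\xi_t^j$, over all $t$ and $j$, are mutually independent, and $\xi_t^j\sim\mathcal N(0,s^2)$.*

*Proof.* The variables are jointly Gaussian and independent across rounds. The variable $w_t-\nu^{-2}z_t$ has variance $s^2/L$. For finite $\nu$, its covariance with $o_t$ is $\sigma^2-\nu^{-2}\nu^2\sigma^2=0$. The centered $\omega$-terms of (7) for copies $i$ and $j$ have covariance $s^2(\mathbf 1_{i=j}-1/L)$. Adding the two contributions gives $\operatorname{Cov}(\xi_t^i,\xi_t^j)=s^2\mathbf 1_{i=j}$. ∎

**Definition 2.** The *RLS cascade* maintains $\Gamma_t$ and estimates $\hat\theta^1,\dots,\hat\theta^L$, all initialized at $\hat\theta_0$. In round $t$, let $b_t=a_t/\|a_t\|_{\Gamma_{t-1}}$, with $b_t=0$ if $a_t=0$. Define the current disagreements
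$$\Delta_j=b_t^\top(\hat\theta^j-\hat\theta^{j+1}),\qquad 1\le j<L.$$
The cascade performs the following operations.

1. While some $|\Delta_j|>\eta_t$, take the **smallest** such $j$, let $\epsilon=-\operatorname{sign}\Delta_j$, and set
$$\hat\theta^j\leftarrow\hat\theta^j+\epsilon\,\eta_t\Gamma_{t-1}b_t.\tag{8}$$
We call this a *correction* with round $t$, level $j$, and sign $\epsilon$.
2. Publish $\hat\theta_t=\hat\theta^1$.
3. When $y_t$ arrives, update each $\hat\theta^j$ by (3), using $y_t^j$ in place of $y_t$.

A correction at level $j$ lowers $|\Delta_j|$ by $\eta_t$, raises $|\Delta_{j-1}|$ by at most $\eta_t$, and leaves the other disagreements unchanged. It therefore lowers $\sum_j j|\Delta_j|$ by at least $\eta_t$, so the loop terminates. Filter $L$ is never corrected.

We next represent queries from different rounds in a single inner product space. Its elements are pairs consisting of a vector in $\mathbb R^p$ and a finitely supported real sequence. Define
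$$v_t=\Big(P^{1/2}\Gamma_{t-1}b_t,\ \big(\phi_\tau^\top\Gamma_{t-1}b_t\big)_{\tau<t}\Big),\qquad c^j=\sum\epsilon\,\eta_\tau v_\tau,\tag{9}$$
where the sum runs over the corrections $(\tau,j,\epsilon)$ made so far at level $j$. For a noise sequence $\xi$, we write $\langle v,\xi\rangle$ for the finite sum pairing $\xi$ with the second component of $v$.

**Lemma 2.** *We have $\|v_t\|=1$ if $a_t\neq0$. At every stage of the loop in round $t$,*
$$b_t^\top(\hat\theta^j-\theta)=b_t^\top\Gamma_{t-1}P(\hat\theta_0-\theta)+\langle v_t,\xi^j\rangle+\langle v_t,c^j\rangle,\tag{10}$$
*and the first term on the right has absolute value at most $B$.*

*Proof.* The vector $\Gamma^{-1}\hat\theta^j$ starts at $P\hat\theta_0$. It gains $\phi_\tau y_\tau^j$ at each measurement and $\epsilon\eta_\tau b_\tau$ at each level-$j$ correction. Hence
$$\hat\theta^j=\Gamma_{t-1}\Big(P\Big[\hat\theta_0+\sum\epsilon\,\eta_\tau P^{-1}b_\tau\Big]+\sum_{\tau<t}\phi_\tau y_\tau^j\Big).\tag{11}$$
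For $\tau\le t$, (2) and (9) give
$$\langle v_\tau,v_t\rangle=b_\tau^\top\Gamma_{\tau-1}\Big(P+\sum_{i<\tau}\phi_i\phi_i^\top\Big)\Gamma_{t-1}b_t=b_\tau^\top\Gamma_{t-1}b_t.\tag{12}$$
Taking $\tau=t$ shows that $\|v_t\|=1$ when $a_t\ne0$. Substituting $y_\tau^j=\phi_\tau^\top\theta+\xi_\tau^j$ into (11) and using (12) gives (10). The first term of (10) is bounded in absolute value by $\|P^{1/2}\Gamma_{t-1}b_t\|\,\|\hat\theta_0-\theta\|_P\le B$. ∎

Equation (11) shows that each filter is ordinary RLS with a revised initial estimate. This is why an old correction acts on every later query through one fixed vector $v_\tau$, although $\Gamma_t$ keeps changing.

To measure the progress made by corrections, define for $j<L$
$$\zeta^j=\xi^j-\xi^{j+1},\qquad D^j=c^j-c^{j+1},\qquad E_j=-2\langle D^j,\zeta^j\rangle-\|D^j\|^2.\tag{13}$$
Give a correction in round $\tau$ the weight $\Lambda_\tau$, and let $M_j$ be the total weight of the corrections made so far at level $j$. In particular, $M_L=0$.

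**Lemma 3.** *At all times, $E_j\ge64s^2(M_j-3M_{j+1})$ for $1\le j<L$.*

*Proof.* By (10), $\Delta_j=\langle v_t,\zeta^j\rangle+\langle v_t,D^j\rangle$. Adding $\alpha v_t$ to $D^j$ therefore changes $E_j$ by
$$-2\alpha\Delta_j-\alpha^2.\tag{14}$$
A level-$j$ correction has $\alpha=-\eta_t\operatorname{sign}\Delta_j$ and $|\Delta_j|>\eta_t$, so it raises $E_j$ by at least $\eta_t^2$. A level-$(j+1)$ correction occurs only when $|\Delta_j|\le\eta_t$, because the smallest violated level is treated first. It thus lowers $E_j$ by at most $3\eta_t^2$. Nothing else changes $E_j$, which starts at zero. Since $\eta_t^2=64s^2\Lambda_t$, the claim follows. ∎

## IV. Recursive Uncertainty Quantification

We now bound $E_j$ from above. The quantity $E_j$ can be large only if the vectors $v_t$ are correlated with $\zeta^j$. For $j\ge2$, the environment can learn about $\zeta^j$ only through the corrections at level $j-1$. The following construction makes this precise.

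Let $\mathcal G_i$ be the $\sigma$-algebra generated by the seed and the entire sequences $o,\xi^1,\dots,\xi^i$.

**Definition 3.** A *record* $\pi$ is a finite, chronologically ordered list of triples (round, level, sign). Its weight $\Lambda(\pi)$ is the sum of $\Lambda_\tau$ over its entries $(\tau,\cdot,\cdot)$.

For $1\le i<L$, the *level-$i$ replay* of $\pi$ runs the environment with filters $1,\dots,i$ only. It uses masked measurements $\phi_t^\top\theta+o_t$ and copies $\phi_t^\top\theta+\xi_t^l$ for $l\le i$, where $\phi_t$ is the regressor chosen in the replay. In each round it first runs the correction loop restricted to levels below $i$. Then, for each level-$i$ entry of $\pi$ in that round, in order, it applies (8) to filter $i$ with the listed sign and runs the restricted loop again.

**Lemma 4.** *For each fixed $\pi$, the vectors $v_t^\pi$ given by (9) in the level-$i$ replay are $\mathcal G_i$-measurable. If the level-$i$ entries of $\pi$ are exactly the level-$i$ corrections of the actual run in rounds $1,\dots,t$, then $v_\tau^\pi=v_\tau$ for all $\tau\le t$.*

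*Proof.* The replay uses only the variables that generate $\mathcal G_i$, which proves the first claim.

In the actual run, corrections above level $i$ do not change filters $1,\dots,i$. Corrections below level $i$ are determined by those filters and take priority. Thus each level-$i$ correction, and each publication, occurs after the restricted loop has finished. These are the operations of the replay, in the same order. By induction on the rounds, the two runs have the same queries and published estimates through round $t$, and the same regressors before round $t$. ∎

The next lemma contains all the probabilistic estimates needed for the main theorem.

**Lemma 5.** *With probability at least $1-\delta$, the following hold at the end of the loop in every round $t$:*
$$E_1\le2s^2(\gamma_{t-1}+2\Lambda_1),\tag{15}$$
$$E_j\le4s^2(M_{j-1}+M_j+M_{j+1}),\qquad 2\le j<L,\tag{16}$$
$$M_{L-1}=0\ \Longrightarrow\ |\langle v_t,\xi^L\rangle|\le s\sqrt{2\Lambda_t}.\tag{17}$$

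*Proof.* We begin with (15). Let $\varepsilon=\hat\theta^1-\hat\theta^2$ and $Q=\varepsilon^\top\Gamma^{-1}\varepsilon$, where $\Gamma$ is the current gain matrix. A correction that adds $\alpha\Gamma_{t-1}b_t$ to $\varepsilon$ changes $Q$ by $2\alpha\Delta_1+\alpha^2$. By (14), corrections leave $Q+E_1$ unchanged.

At a measurement, $E_1$ is unchanged and $\varepsilon$ is replaced by the minimizer of
$$x\mapsto\|x-\varepsilon\|^2_{\Gamma_{t-1}^{-1}}+(\zeta_t^1-\phi_t^\top x)^2.$$
Completing the square and evaluating at $x=0$ shows that the new value $Q^+$ satisfies
$$Q^+-Q=(\zeta_t^1)^2-\frac{(\zeta_t^1-\phi_t^\top\varepsilon)^2}{1+\|\phi_t\|_{\Gamma_{t-1}}^2}.$$
Conditionally on everything up to the choice of $\phi_t$, we have $\zeta_t^1\sim\mathcal N(0,2s^2)$. A Gaussian integral then shows that $\exp((Q^+-Q)/(4s^2))$ has conditional mean $(1+\|\phi_t\|^2_{\Gamma_{t-1}})^{1/2}$. Hence
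$$\exp\Big(\frac{Q+E_1}{4s^2}-\frac{\gamma_t}{2}\Big),$$
evaluated at the end of round $t$, is a nonnegative martingale starting at one. By Ville's maximal inequality it never exceeds $e^{\Lambda_1}$, except with probability at most $e^{-\Lambda_1}\le\delta/L$. Since $Q\ge0$ and $Q+E_1$ is constant during each loop, (15) follows.

For (16), fix $j$ and a nonempty record $\pi$ with levels in $\{j-1,j,j+1\}$. Form $D^\pi$ as in (9) and (13), using the entries of $\pi$ at levels $j$ and $j+1$ and the vectors $v_\tau^\pi$ of the level-$(j-1)$ replay. Put
$$E^\pi=-2\langle D^\pi,\zeta^j\rangle-\|D^\pi\|^2.$$
By Lemmas 1 and 4, $D^\pi$ is $\mathcal G_{j-1}$-measurable and $\zeta^j$ is independent of $\mathcal G_{j-1}$. Conditionally on $\mathcal G_{j-1}$, the variable $\langle D^\pi,\zeta^j\rangle$ is therefore centered Gaussian with variance at most $2s^2\|D^\pi\|^2$. It follows that $\mathbb E\exp(E^\pi/(4s^2))\le1$, and so
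$$\Pr\big(E^\pi>4s^2\Lambda(\pi)\big)\le e^{-\Lambda(\pi)}.$$
Each entry of $\pi$ has at most three possible levels and two possible signs. Summing over all such records gives
$$\sum_\pi e^{-\Lambda(\pi)}\le\sum_{n\ge1}\Big(6\sum_te^{-\Lambda_t}\Big)^n=\sum_{n\ge1}\Big(\frac{\delta}{2L}\Big)^n\le\frac\delta L.$$
Outside an event of probability at most $\delta/L$, we thus have $E^\pi\le4s^2\Lambda(\pi)$ for all these records simultaneously. The inequality is trivial for the empty record.

Now take $\pi$ to be the actual list of corrections at levels $j-1,j,j+1$ through round $t$. Lemma 4 gives $E^\pi=E_j$, and $\Lambda(\pi)=M_{j-1}+M_j+M_{j+1}$. This proves (16).

For (17), consider the level-$(L-1)$ replay of the empty record. Its vectors $v_t^\emptyset$ have norm at most one and are independent of $\xi^L$. Hence $|\langle v_t^\emptyset,\xi^L\rangle|\le s\sqrt{2\Lambda_t}$ for all $t$, except with probability at most $2\sum_te^{-\Lambda_t}\le\delta/L$. If $M_{L-1}=0$ at the end of the loop in round $t$, then $v_t=v_t^\emptyset$ by Lemma 4.

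We have excluded $L$ events, each of probability at most $\delta/L$. ∎

We can now prove the main result.

**Theorem 1.** *Let the noise in (1) be independent $\mathcal N(0,\sigma^2)$ with known $\sigma$, and let $\|\theta-\hat\theta_0\|_P\le B$. Run the RLS cascade with $L\ge2$, $\delta\in(0,\frac14]$, and $\nu\in(0,\infty]$ against any environment, which must be blind if $\nu=\infty$. With probability at least $1-\delta$, in every round $t$ with $\gamma_{t-1}\le10^L$,*
$$|a_t^\top(\hat\theta_t-\theta)|\le\beta_t\|a_t\|_{\Gamma_{t-1}},\qquad
\beta_t=B+8\sigma L^{3/2}\sqrt{(1+\nu^{-2})\log\frac{12Lt(t+1)}{\delta}}.\tag{18}$$
*On the same event, at most $(\gamma_{t-1}+10)/100$ corrections are made through any such round.*

*Proof.* Work on the event of Lemma 5, at the end of the loop in round $t$. For $2\le j<L$, Lemma 3 and (16) give
$$16(M_j-3M_{j+1})\le M_{j-1}+M_j+M_{j+1},$$
that is,
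$$15M_j\le M_{j-1}+49M_{j+1}.\tag{19}$$
We claim that
$$M_j\le M_{j-1}/10,\qquad 2\le j\le L.\tag{20}$$
This holds for $j=L$ because $M_L=0$. If it holds for $j+1$, then (19) gives $10.1\,M_j\le M_{j-1}$. Backward induction proves (20).

At the first level, Lemma 3, (15), and $M_2\le M_1/10$ yield
$$22.4\,M_1\le\gamma_{t-1}+2\Lambda_1.\tag{21}$$
Since $\gamma_{t-1}\le10^L$ and $\Lambda_1>5$, we conclude that
$$M_{L-1}\le10^{2-L}M_1\le\frac{100+2\Lambda_1}{22.4}<\Lambda_1.$$
Every correction has weight at least $\Lambda_1$, so $M_{L-1}=0$.

Now (17) applies. Together with (10) and $c^L=0$, it gives
$$|b_t^\top(\hat\theta^L-\theta)|\le B+s\sqrt{2\Lambda_t}\le B+\eta_t.$$
All $L-1$ disagreements are at most $\eta_t$ in absolute value when the loop ends. Hence $|b_t^\top(\hat\theta^1-\theta)|\le B+L\eta_t$, which is (18).

Finally, by (20) and (21), the number of corrections is at most
$$\frac1{\Lambda_1}\sum_jM_j\le\frac{10M_1}{9\Lambda_1}\le\frac{\gamma_{t-1}+2\Lambda_1}{20\Lambda_1}\le\frac{\gamma_{t-1}+10}{100}.\qquad∎$$

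Given a bound $\bar\gamma$ on the information gain, it suffices to take $L=\max\{2,\lceil\log_{10}\bar\gamma\rceil\}$. The dimension and the size of the regressors then affect $\beta_t$ only through $\log\bar\gamma$. All filters share one gain matrix, so the memory, the cost per round, and the cost per correction are each $O(p^2+Lp)$.

**Remark 1.** The guarantee (18) concerns the submitted direction $a_t$. It does not assert that $\theta$ lies in an ellipsoid of radius $\beta_t$. In Example 1, the environment may still read $\hat\theta^1$ and identify its worst direction. Submitting that direction causes the error along it to be corrected before the next estimate is published.

The bound degrades gradually when the variance is overestimated.

**Corollary 1.** *Suppose the cascade is designed with $\sigma$, but the noise is $\mathcal N(0,\sigma_0^2)$ with $0<\sigma_0\le\sigma$. Under the other assumptions of Theorem 1, with probability at least $1-2\delta$, (18) holds in every round with $\gamma_{t-1}\le10^L$ after $\beta_t$ is increased by*
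$$\frac{\sigma^2-\sigma_0^2}{\sigma_0}\sqrt{\gamma_{t-1}+2\log(1/\delta)}.$$

*Proof.* Omit $o_t$ throughout if $\nu=\infty$. Each of $o_t,\xi_t^1,\dots,\xi_t^L$ equals $w_t$ plus a variable independent of $w_t$. Every entry of their covariance matrix therefore changes by $\kappa=\sigma_0^2-\sigma^2$. In particular, $\zeta^j$ keeps its distribution and remains independent of $\mathcal G_{j-1}$. The proofs of (15) and (16), and hence of $M_{L-1}=0$, are unchanged.

Let $\chi_t=\mathbb E[\xi_t^L\mid o_t,\xi_t^1,\dots,\xi_t^{L-1}]$. This is a linear combination of the conditioning variables. If its coefficients sum to $k$, then
$$\sigma_0^2k^2\le\operatorname{Var}\chi_t=\operatorname{Cov}(\chi_t,\xi_t^L)=\kappa k,$$
so $\operatorname{Var}\chi_t\le\kappa^2/\sigma_0^2$.

The sequence $\xi^L-\chi$ is independent of $\mathcal G_{L-1}$ and has independent centered Gaussian entries of variance at most $s^2$. Thus (17) holds for it. The remaining term in (10) satisfies
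$$|\langle v_t,\chi\rangle|\le\Big\|\sum_{\tau<t}\phi_\tau\chi_\tau\Big\|_{\Gamma_{t-1}},$$
which is bounded by (5). ∎

## V. Limits of Closed-Loop Uncertainty Quantification

Theorem 1 uses a dither and the value of the noise variance. We now show that no estimator, recursive or otherwise, can dispense with either.

In this section let $P=I$, $\hat\theta_0=0$, and $B>0$. Call a possibly randomized estimator *$\beta$-valid* if, for every environment and every $\|\theta\|\le B$, with probability at least $0.9$ it satisfies (4) with $\beta_t=\beta$ for all $t\le2p+1$.

**Theorem 2.**

*(a) If a $\beta$-valid estimator has $\mathbb Ez_t^2\le\nu^2\sigma^2$ for every parameter and environment, where $0\le\nu\le1$, then*
$$\beta\ge\frac{\sigma}{40}\min\{\sqrt p,\,1/\nu\}.$$

*(b) Let $p\ge10^4$. If one estimator is $\beta$-valid both for noise variance $\sigma^2$ and for noise variance $0$, even against blind environments only, then $\beta\ge\sigma p^{1/4}/4$.*

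*Both statements remain true if validity is required only for environments with $\gamma_t\le p\log(1+100p^2\sigma^2/B^2)$.*

*Proof.* Rescale so that $\sigma=1$. For $q\le p$ and $A\in[1,\sqrt p]$ to be chosen, put $\lambda=10A\sqrt q/B$. Draw $\vartheta\sim\mathcal N(0,A^2I_q)$ and let $\theta=\vartheta/\lambda$, padded with zeros. By Markov's inequality, $\Pr(\|\theta\|>B)\le0.01$. For each value of $\vartheta$ we specify an environment, and then average over $\vartheta$.

The environment first measures $\phi_t=\lambda e_t$ for $t\le q$, and takes no further measurements. The stated bound on $\gamma_t$ therefore holds. The data are $y=\vartheta+w\in\mathbb R^q$, and
$$w=\frac{y}{1+A^2}+\kappa n,\qquad \kappa^2=\frac{A^2}{1+A^2},\tag{22}$$
where $n\sim\mathcal N(0,I_q)$ is independent of $y$ and of the estimator's randomness. For a unit vector $u\in\mathbb R^q$, the query $a=\lambda u$ has $a^\top\theta=u^\top\vartheta$ and $\|a\|_{\Gamma_q}\le1$. We call $a^\top\hat\theta_t$ the *answer* to this query.

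(a) Take $A=1$ and $q=\min\{p,\lfloor\nu^{-2}\rfloor\}$, with $q=p$ if $\nu=0$. The dither vector $z\in\mathbb R^q$ then satisfies $\mathbb E\|z\|\le1$. The environment computes
$$r=\sqrt2\Big(\frac{y+z}{2}-\vartheta\Big)=n+\frac{z}{\sqrt2}.$$
It draws a fair sign $S$ and submits the query with $u=Sr/\|r\|$. Then
$$u^\top\vartheta=\tfrac12u^\top(y+z)-S\|r\|/\sqrt2.$$
If the answer is within $\beta$ of this value and $\|r\|>\sqrt2\beta$, then comparing the answer with $\frac12u^\top(y+z)$ reveals $S$.

Shifting a centered Gaussian cannot increase the probability of a centered ball. The chi-square Chernoff bound therefore gives
$$\Pr(\|r\|\le\sqrt q/20)\le(e/400)^{q/2}<0.083.$$
If $\beta\le\sqrt q/(20\sqrt2)$, the estimator can thus recover $S$ with probability at least $1-0.1-0.01-0.083>0.8$.

However, given $y$, the estimator's randomness, and $S$, the vector $Sr$ is $\mathcal N(Sz/\sqrt2,I_q)$. Even with access to $Sr$, the probability of recovering $S$ is at most
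$$\frac12+\frac{\mathbb E\|z\|}{2\sqrt\pi}<0.79.$$
Hence $\beta>\sqrt q/(20\sqrt2)$. The claim follows from $q\ge\frac12\min\{p,\nu^{-2}\}$.

(b) Take $q=p$ and $A=\sqrt p$. The environment submits $\lambda e_1,\dots,\lambda e_p$ and collects the answers in a vector $\hat\mu$. It then submits the query with $u=\varepsilon/\|\varepsilon\|$, where $\varepsilon=\hat\mu-\vartheta$. By (22), $\varepsilon=\ell+\kappa n$ for a vector $\ell$ independent of $n$. In particular, $\varepsilon\ne0$ almost surely.

The same interaction arises when the parameter is $y/\lambda$, the noise is zero, and the environment uses the same $\vartheta$. This second parameter has norm greater than $B$ with probability at most $0.02$. By validity in both instances, with probability at least $0.77$ the first $p$ answers are within $\beta$ of the entries of $\vartheta$, and the last is within $\beta$ of both $u^\top\vartheta$ and $u^\top y$. On this event,
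$$\|\varepsilon\|\le\beta\sqrt p,\qquad |u^\top w|\le2\beta.\tag{23}$$

Put $R=\kappa\|n\|$. By the Markov, Gaussian tail, and Chebyshev inequalities, the events
$$\|y\|\le3(1+p),\qquad \ell^\top n\ge-2\|\ell\|,\qquad R^2\ge p/2$$
fail with probabilities at most $1/9$, $0.03$, and $0.01$, respectively. They therefore hold together with (23) with positive probability. On that event, since $\|\ell\|\le\|\varepsilon\|+R$,
$$\kappa\,\varepsilon^\top n\ge R^2-2R-2\|\varepsilon\|\ge p/4-2\|\varepsilon\|.$$
Combining this with (22) and (23) gives
$$2\beta\ge u^\top w\ge\frac{\sqrt p}{4\beta}-5.$$
For $p\ge10^4$, this is impossible if $\beta<p^{1/4}/4$. ∎

For $B=\sigma$ and the environments allowed in the last sentence of Theorem 2, inequality (5) gives a multiplier $O(\sigma\sqrt{p\log p})$, while Theorem 1 gives $O(\sigma\nu^{-1}\log^2p)$ for $0<\nu\le1$. On this class, the best possible multiplier is therefore $\sigma\min\{\sqrt p,1/\nu\}$, up to a factor $O(\log^2p)$.

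## VI. Robust Adaptive Safety-Critical Control

We now use the cascade in a safety filter. Consider the system
$$x_{k+1}=f(x_k)+g(x_k)u_k+G(x_k)\big(\Phi(x_k)\theta+d_k\big),\qquad 0\le k<N,\tag{24}$$
with known measurable maps $f,g,G,\Phi$, where $\Phi(x)\in\mathbb R^{m\times p}$. We assume the normalization $\Phi(x)P^{-1}\Phi(x)^\top\preceq I$. At each step the estimator obtains $y_k=\Phi(x_k)\theta+w_k$, with independent $w_k\sim\mathcal N(0,\sigma^2I_m)$, in one of two ways.

**(S) Sensor noise.** The measurement comes from a sensor read only by the estimator. The sequence $d_k$ is independent of the sensor noise and of the estimator's randomness, and $\|d_k\|_\infty\le\bar d$. The matrix $G$ is arbitrary. We take $\nu=\infty$.

**(M) Matched process noise.** Here $G=g$ has full column rank, $w_k$ is the physical disturbance, and $y_k$ is computed from $x_{k+1}$. The actuator applies $u_k+z_k$, where $z_k$ is the estimator's dither with $\nu<\infty$. Thus $d_k=w_k+z_k$ in (24). We set
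$$\bar d=\sigma\sqrt{2(1+\nu^2)\log(2mN/\delta)}.$$

In both cases, the command $u_k$ may be any measurable function of the states and published estimates so far, and of independent external randomness. It may not use the raw measurements or the dither directly. The initial state is fixed.

Each time step consists of $m$ rounds that query the rows of $\Phi(x_k)$, followed by $m$ rounds that measure them. Let $\bar\gamma$ be an a priori bound on the final information gain. The normalization always permits
$$\bar\gamma=\min\{mN,\ p\log(1+N)\}.$$
Choose $L=\max\{2,\lceil\log_{10}\bar\gamma\rceil\}$, and let $\beta=\beta_{2mN}$ be given by (18). Write $\mu_k=\Phi(x_k)\theta$, let $\hat\mu_k\in\mathbb R^m$ collect the answers to the $m$ queries, and define the margins
$$\rho_{k,i}=\beta\,\|\Phi(x_k)^\top e_i\|_{\Gamma(k)},$$
where $\Gamma(k)$ is the gain matrix at the start of step $k$.

For a safe set $\mathcal C=\{x:h(x)\ge0\}$, a command set $\mathcal U$, and $\alpha\in(0,1]$, define the robust form of the discrete-time CBF condition [3]:
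$$\mathcal K(x,\mu,\rho)=\Big\{u\in\mathcal U:\ h\big(f(x)+g(x)u+G(x)(\mu+\varepsilon)\big)\ge(1-\alpha)h(x)\ \text{ whenever }|\varepsilon_i|\le\bar d+\rho_i\ \forall i\Big\}.$$
A filter that knew $\theta$ would select commands from $\mathcal K(x_k,\mu_k,0)$. The adaptive filter selects them from $\mathcal K(x_k,\hat\mu_k,\rho_k)$.

**Theorem 3.** *In either case (S) or (M), under the assumptions above,*
$$\sum_{k<N}\|\rho_k\|^2\le2\beta^2\bar\gamma.\tag{25}$$
*Moreover, with probability at least $1-2\delta$, both of the following hold.*

*(i) For every $k<N$,*
$$\mathcal K(x_k,\mu_k,2\rho_k)\subseteq\mathcal K(x_k,\hat\mu_k,\rho_k)\subseteq\mathcal K(x_k,\mu_k,0).$$

*(ii) For every $k\le N$, if $x_0\in\mathcal C$ and $u_i\in\mathcal K(x_i,\hat\mu_i,\rho_i)$ for all $i<k$, then $x_k\in\mathcal C$.*

*Proof.* Let $H_k=\Phi(x_k)\Gamma(k)\Phi(x_k)^\top$. Its eigenvalues lie in $[0,1]$, where $r\le2\log(1+r)$. Hence
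$$\|\rho_k\|^2=\beta^2\operatorname{tr}H_k\le2\beta^2\log\det(I+H_k).$$
The log-determinant is the increase of the information gain during step $k$. Summing over $k$ proves (25).

In case (S), the closed loop is a blind environment whose seed includes the sequence $d_k$. In case (M),
$$x_{k+1}=f(x_k)+g(x_k)(u_k+y_k+z_k),$$
so the plant receives only masked measurements and again satisfies Definition 1. Theorem 1 therefore gives $|\hat\mu_{k,i}-\mu_{k,i}|\le\rho_{k,i}$ for all $k$ and $i$, with probability at least $1-\delta$.

On this event, the box of half-widths $\bar d$ about $\mu_k$ lies in the box of half-widths $\bar d+\rho_{k,i}$ about $\hat\mu_k$. That box in turn lies in the box of half-widths $\bar d+2\rho_{k,i}$ about $\mu_k$. This proves (i).

The bound $\|d_k\|_\infty\le\bar d$ holds for all $k<N$ by assumption in case (S), and with probability at least $1-\delta$ in case (M). Together with (i), it gives $h(x_{i+1})\ge(1-\alpha)h(x_i)$ whenever $u_i\in\mathcal K(x_i,\hat\mu_i,\rho_i)$. Induction proves (ii). ∎

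Safety in (ii) is conditional on feasibility of the filter. By (i), the filter is feasible whenever the known-parameter condition is feasible with the additional margin $2\rho_k$. It is always feasible if $h$ is affine, $\nabla h^\top g(x)\neq0$ everywhere, and the commands are unconstrained.

For fixed $B$, $\sigma$, and $\nu$, the right-hand side of (25) is $\bar\gamma$ times logarithmic factors. The same calculation with the standard multiplier from (5) gives a bound of order $\bar\gamma^2$. In case (M), the cost of this improvement is the factor $\sqrt{1+\nu^2}$ in $\bar d$.

**Example 2.** Consider a discretized version of the pendulum in [1], with step size $\tau\in(0,1]$:
$$x_1^+=x_1+\tau x_2,\qquad x_2^+=x_2+\tau\big(u+\psi(x)+w\big).$$
Let the unknown torque $\psi$ have norm at most $B$ in a separable reproducing kernel Hilbert space whose kernel is bounded by one. This is case (M) with $P=I$ and $\hat\theta_0=0$. For $h(x)=\pi/4-x_1-x_2$ and unconstrained commands, the filter is always feasible. Maintaining $h\ge0$ preserves $x_1\le\pi/4$ if that inequality holds initially.

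Suppose the kernel admits a bound $\bar\gamma=O(N^\kappa)$ with $0<\kappa<1$. By (25), the root-mean-square parametric margin is $O(N^{(\kappa-1)/2})$ up to logarithms, and so tends to zero. With the same $P$, the standard multiplier gives the bound $O(N^{\kappa-1/2})$, which tends to zero only when $\kappa<1/2$. For a model with $p$ features, the corresponding bounds are $\sqrt{p/N}$ and $p/\sqrt N$, again up to logarithms.

**Remark 2.** Theorem 1 also applies to optimistic decision rules. Suppose that in each of $N$ steps a blind environment offers $K$ candidate regressors with $\|\phi\|_{P^{-1}}\le1$, possibly chosen in response to earlier decisions. Query all of them, and measure the one whose interval has the largest upper endpoint. On the event of Theorem 1, its value $\phi^\top\theta$ is within $2\beta\|\phi\|_\Gamma$ of the best candidate's, where $\beta=\beta_{(K+1)N}$. By the argument for (25) and the Cauchy–Schwarz inequality, the total regret is at most $2\beta\sqrt{2N\bar\gamma}$.

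## VII. Discussion and Conclusions

We have shown that, for Gaussian noise of known variance, the factor $\sqrt\gamma$ in closed-loop confidence intervals can be avoided when the loop sees only masked measurements. A cascade of about $\log_{10}\gamma$ RLS filters answers adaptively chosen queries with nearly open-loop accuracy, even though its estimates are fed back. The dependence on the dither amplitude is optimal up to logarithms, and the resulting safety filter has a total squared parametric margin nearly linear in the information gain.

Several limitations remain. We do not know whether the factor $L^{3/2}$ is necessary. The constants are large, so the improvement is asymptotic: for a blind environment with $\delta=0.01$, $t=10^7$, and $\gamma=10^6$, the noise term in (18) is about $750\sigma$, against about $1000\sigma$ from (5). The dither is Gaussian and hence unbounded, which matters under actuator saturation. Finally, the results do not cover non-Gaussian noise, forgetting factors, or regression noise that drives the plant through channels the input cannot mask.
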